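\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{A Decidability Dichotomy for the $p$-radius of Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p$-radius of a random matrix $A$ equals $\rho(E[A^{\otimes p}])^{1/p}$
when $p$ is even, or when $p$ is an integer and $A$ preserves a proper cone.
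We show that, among rational exponents, these are exactly the cases in which
$p$th mean stability is decidable. The inputs are polynomial images of
rational, separately harmonic densities on products of spheres. This class
contains the finite rational distributions, and all its moments are
computable rational numbers. For fixed rational $p\geq0$, with $p=0$ meaning
almost sure exponential stability, the problem is decidable if and only if
$p$ is a positive even integer. For matrices with strictly positive entries
it is decidable if and only if $p$ is a positive integer. In the first
statement undecidability occurs already in the plane. For example, no
algorithm decides whether a $2\times2$ random matrix with a given rational
density on the Frobenius unit ball has Lyapunov exponent less than $-3/4$.
For odd $p$ we also prove undecidability for finitely supported
distributions. As an application, we exhibit stable planar systems whose
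homogeneous stochastic Lyapunov functions must record an entire computation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The $L^p$-norm joint spectral radius, or $p$-radius, measures the growth of
the $p$th moment of a product of independent random matrices. It was
introduced for finite sets of matrices in wavelet theory
\cite{Jia,Wang,Protasov1997} and was extended to probability distributions
by Ogura and Martin \cite{OM2013}. A stochastic switched linear system is
exponentially stable in $p$th mean precisely when its $p$-radius is less
than one. As $p\to\infty$ the $p$-radius tends to the joint spectral radius
of the support \cite{BN,OM2014,Morris}. As $p\to0$ it tends to the
exponential of the Lyapunov exponent, which governs almost sure stability.

Exact stability tests for a random matrix $A$ with distribution $\mu$ rest
on the formula
\begin{equation}\label{eq:kron}
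\rho_{p,\mu}=\rho\bigl(E[A^{\otimes p}]\bigr)^{1/p}.
\end{equation}
It is valid when $p$ is even, and when $p$ is an integer and the matrices
share an invariant proper cone \cite{Protasov1997,Zhou,OM2013}. The explicit
stochastic Lyapunov functions of \cite{OM2014} are constructed under the
same two conditions. One would like to have some exact test in the remaining
cases, which include first mean stability of general systems and almost sure
stability of positive systems.

Several related results are known for finite sets of matrices. For $p>0$ the
$p$-radius can be approximated to any accuracy \cite{Morris}, although its
computation is NP-hard \cite{JP}. Protasov \cite{Protasov2010} related the
validity of \eqref{eq:kron} at $p=1$ to the existence of an invariant cone
and proved the latter undecidable. Kiefer \cite{Kiefer} showed that it is
undecidable whether the $L^1$-distance of two hidden Markov models exceeds a
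threshold, leaving open the opposite strict inequality, which is the one
that corresponds to stability. For $p=0$, Tsitsiklis and Blondel \cite{TB}
obtained undecidability from the mortality problem, and mortality is now
known to be undecidable for $2\times2$ matrices \cite{QSDL}. That argument
depends on products that vanish with positive probability, so it applies
neither to positive matrices nor to distributions with a density.

In this paper we determine all rational exponents $p\geq0$ for which $p$th
mean stability is decidable on a class of explicitly given distributions,
which we call elementary (Definition~\ref{def:elem}). They are the positive
even integers for general matrices and the positive integers for positive
matrices. Thus no algorithm covers a rational exponent that \eqref{eq:kron}
does not. For general matrices the obstruction appears in dimension two, for
small rational perturbations of the uniform density on a fixed ball. These
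results use distributions with infinite support. For finitely supported
distributions we obtain undecidability when $p$ has an odd numerator, which
completes the classification of the positive integers $p$ in that setting
too.

The main idea is to let the density, rather than the products of individual
matrices, carry out a computation. We choose it so that the averaging
operator $V\mapsto E[V(A\,\cdot)]$ moves Fourier modes according to the
program of a counter machine. The $p$-radius departs from its unperturbed
value exactly when the computation returns to the constant mode. The
arithmetic encoding of machines is due to Minsky \cite{Minsky} and Conway
\cite{Conway}, and the Collatz map has been studied through linear
functional equations for power series in \cite{BM}. Even exponents are
exceptional for the reason familiar from the theory of $L^p$-isometries
\cite{Rudin}: the expansion of $\abs{1+z}^p$ terminates.

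The paper has the following structure. Section~\ref{sec:prelim} describes
the input distributions and the machine, and Section~\ref{sec:jsc} reviews
the $p$-radius. Section~\ref{sec:main} states and proves the dichotomy.
Section~\ref{sec:lyap} applies the planar construction to stochastic
Lyapunov functions.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it
induces, $\norm{\cdot}_F$ for the Frobenius norm, and $\rho(\cdot)$ for the
spectral radius. The standard basis vectors are $e_1,e_2,\dotsc$, and
$A^{\otimes p}$ is the $p$th Kronecker power of $A$. A matrix is called
\emph{positive} if all its entries are strictly positive. A cone is proper
if it is closed, convex and pointed and has nonempty interior.

\subsection{Elementary Distributions}

Let $\Omega=S^{k_1-1}\times\dots\times S^{k_r-1}$ be a product of unit
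spheres, where $S^0=\{-1,1\}$ is allowed. Let $\mathbb B$ be the product of
the corresponding closed unit balls. We denote by $E_0$ the mean with
respect to the uniform probability measure on $\Omega$, and densities are
taken with respect to this measure.

\begin{definition}\label{def:elem}
An \emph{admissible density} is a quotient $w$ of polynomials with rational
coefficients such that the denominator has no zero on $\mathbb B$, $w$ is
harmonic in each of its $r$ vector variables, $w(0)=1$, and $w\geq0$ on
$\Omega$. A distribution on $\R^{n\times n}$ is \emph{elementary} if it is
the law of $M(\xi)$, where $M$ is a matrix of polynomials with rational
coefficients and $\xi\in\Omega$ has an admissible density $w$. It is given
to an algorithm as the triple $(\Omega,M,w)$.
\end{definition}

Every distribution with rational weights on finitely many rational matrices
is elementary, since any function on $(S^0)^r$ extends to a polynomial that
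is affine in each variable. A coordinate of a uniform point of $S^2$ is
uniform on $[-1,1]$, so matrices whose entries are independent and uniform
on rational intervals are elementary. The first four coordinates of a
uniform point of $S^5$ are uniform on the unit ball of $\R^4$, so the
uniform distribution on
\[
\mathcal B=\{A\in\R^{2\times2}:\norm{A}_F\leq1\}
\]
is elementary as well. The class is closed under rational similarities and
under multiplication by an independent elementary scalar.

Harmonicity ensures that integration is not itself a source of difficulty.

\begin{lemma}\label{lem:moments}
If $w$ is admissible and $Q$ is a polynomial with rational coefficients,
then $E_0[wQ]$ is a rational number computable from $w$ and $Q$. In
particular $E_0[w]=1$.
\end{lemma}

\begin{proof}
Let $w_\nu$ be the part of the Taylor series of $w$ at the origin that is
homogeneous of degree $\nu_i$ in the $i$th vector variable. It is a
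computable rational polynomial, harmonic in each variable. A homogeneous
harmonic polynomial is orthogonal on the sphere to all polynomials of lower
degree, so $E_0[w_\nu Q]=0$ as soon as some $\nu_i$ exceeds $\deg Q$. Hence,
for small $t$, the function $t\mapsto E_0[w(t\xi)Q(\xi)]$ equals the
polynomial $\sum_\nu t^{\nu_1+\dots+\nu_r}E_0[w_\nu Q]$. The function is
real analytic near $[0,1]$, so the equality persists at $t=1$. Finally, the
means of monomials over spheres are explicit rational numbers.
\end{proof}

\subsection{Counter Machines}

We use the halting problem in the following classical form; see
\cite[Chapter~14]{Minsky} and \cite{Conway}.

\begin{lemma}\label{lem:machine}
There are integers $P\geq1$ and $u_i,v_i\geq0$ $(1\leq i\leq P)$ such that
the map
\begin{equation}\label{eq:g}
g(Pt+i)=u_it+v_i\qquad(t=0,1,2,\dotsc,\quad 1\leq i\leq P)
\end{equation}
has the following property: no algorithm decides, given $N\geq1$, whether
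the sequence $N,g(N),g(g(N)),\dotsc$ reaches $0$.
\end{lemma}

\begin{proof}
Take a two-counter machine whose halting problem is undecidable, with states
$1,\dotsc,S$ and halting state $1$. Encode state $s$ and counter values
$n_1,n_2$ by $m=S(k-1)+s$, where $k=2^{n_1}3^{n_2}$. An instruction
multiplies $k$ by one of $2,3,1/2,1/3,1$ and changes the state. The factor
and the new state depend only on $s$ and on $k$ modulo $6$, and division
occurs only when it is exact. The rule therefore extends to all $k\geq1$ and
has the form \eqref{eq:g} with $P=6S$. For $s=1$ put $g(m)=0$.
\end{proof}

We fix this map $g$. Given $N\geq1$, let $m_1=N$ and $m_{j+1}=g(m_j)$, and
let $T\geq2$ be the first index with $m_T=0$. If there is none, put
$T=\infty$. We say that $N$ \emph{halts} if $T<\infty$.

\section{Joint Spectral Characteristics}\label{sec:jsc}

Let $\mu$ be a distribution on $\R^{n\times n}$ with bounded support. Let
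$A,A_1,A_2,\dotsc$ be independent with law $\mu$, and put
$\Pi_k=A_k\dotsm A_1$. For real $p>0$ the \emph{$p$-radius} of $\mu$ is
\[
\rho_{p,\mu}=\lim_{k\to\infty}E[\norm{\Pi_k}^p]^{1/pk}
=\inf_{k\geq1}E[\norm{\Pi_k}^p]^{1/pk}.
\]
The \emph{Lyapunov exponent} $\lambda_\mu=\inf_k k^{-1}E[\log\norm{\Pi_k}]$
is the almost sure limit of $k^{-1}\log\norm{\Pi_k}$ \cite{FK}. We set
$\rho_{0,\mu}=e^{\lambda_\mu}$. Interchanging the infima over $p$ and $k$
shows that $\rho_{p,\mu}$ decreases to $\rho_{0,\mu}$ as $p\downarrow0$.

Consider the stochastic switched linear system
\[
\Sigma_\mu:\quad x(k)=A_kx(k-1).
\]
For $p>0$ it is called \emph{$p$th mean stable} if $E[\norm{x(k)}^p]$ decays
exponentially for every initial state, which is equivalent to
$\rho_{p,\mu}<1$. We use the same term when $p=0$ and $\rho_{0,\mu}<1$. It
then means almost sure exponential stability.

\begin{proposition}[{\cite[Theorem~2.5]{OM2013}}]\label{prop:kron}
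Formula \eqref{eq:kron} holds under either of the following conditions:
\begin{enumerate}[label={\upshape A$_{\arabic*}$.},ref=A$_{\arabic*}$]
\item\label{A1} $p$ is a positive even integer;
\item\label{A2} $p$ is a positive integer and $\supp\mu$ leaves a proper
cone invariant.
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:moments}, $E[A^{\otimes p}]$ is a computable rational
matrix when $\mu$ is elementary and $p$ is a positive integer. Its spectral
radius is an algebraic number, which gives the next corollary.

\begin{corollary}\label{cor:decidable}
Under \ref{A1} or \ref{A2}, the number $\rho_{p,\mu}^p$ of an elementary
distribution can be compared exactly with any given rational number.
\end{corollary}

\section{Dichotomy for $p$-radius}\label{sec:main}

Our main result is the converse of Corollary~\ref{cor:decidable}.

\begin{theorem}\label{thm:main}
Fix a rational number $p\geq0$, and consider the problem of deciding whether
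$\Sigma_\mu$ is $p$th mean stable for a given elementary distribution $\mu$.
\begin{enumerate}
\item The problem is decidable if and only if $p$ is a positive even
integer. For every other $p$ it is undecidable already for absolutely
continuous distributions on $\R^{2\times2}$.
\item Restricted to distributions supported on positive matrices, the
problem is decidable if and only if $p$ is a positive integer. For every
other $p$ it is undecidable already for $3\times3$ matrices if $p>0$, and
for invertible $4\times4$ matrices if $p=0$.
\end{enumerate}
Both statements remain true if $\rho_{p,\mu}<1$ is replaced by
$\rho_{p,\mu}\leq1$.
\end{theorem}

The first statement comes from a sharper one, which also covers irrational
$p$. If $A$ is uniform on $\mathcal B$ and $\norm{x}=1$, then $\norm{Ax}^2$
has density $2(1-t)$ on $[0,1]$, whatever $x$ is. As for the rotation
invariant models of \cite{CN}, the $p$-radius of the uniform distribution is
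therefore explicit:
\begin{equation}\label{eq:star}
\rho_p^*=\Bigl(\frac{8}{(p+2)(p+4)}\Bigr)^{1/p}\quad(p>0),
\qquad \rho_0^*=e^{-3/4}.
\end{equation}

\begin{theorem}\label{thm:planar}
Let $p\geq0$ be a real number that is not a positive even integer. Let
$\epsilon\in(0,1/4]$ be rational and let $\sigma\in\{-1,1\}$. From $N\geq1$
one can compute a harmonic rational function $w_N$ on $\mathcal B$, with
rational coefficients, $w_N(0)=1$ and $\abs{w_N-1}\leq2\epsilon$, that has
the following property. If $\mu$ has density $w_N$ with respect to the
uniform distribution on $\mathcal B$, then
\[
\operatorname{sign}(\rho_{p,\mu}-\rho_p^*)=
\begin{cases}
\sigma&\text{if $N$ halts,}\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}

All these distributions have the same support $\mathcal B$, whose joint
spectral radius is $1$. Thus the undecidability is not inherited from any
property of the set of matrices.

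\begin{example}
Let $A$ have a given rational density on $\mathcal B$ with values in
$[0.99,1.01]$. Since $\rho_1^*=8/15$, it is undecidable whether the system
$x(k)=\frac{15}{8}A_kx(k-1)$ is first mean stable. It is also undecidable
whether the Lyapunov exponent of $A$ is less than $-3/4$.
\end{example}

For finite sets of matrices we prove the following by a different argument.

\begin{theorem}\label{thm:finite}
Fix $p=p_1/p_2$, where $p_1,p_2$ are positive integers and $p_1$ is odd.
Then $p$th mean stability is undecidable for distributions with rational
weights on finitely many rational matrices of size $11^{p_2}$. In
particular, for a positive integer $p$, the problem for finite rational
distributions is decidable if and only if $p$ is even.
\end{theorem}

\subsection{Densities That Simulate a Machine}

Theorems~\ref{thm:main} and~\ref{thm:planar} follow from three applications
of one construction. Fix $p\geq0$, an integer $d\geq1$, and a polynomial
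matrix $A=M(\xi)$ on $\Omega$. Let $Z\subset\mathbb C$ be the unit circle or
the closed unit disc. Let $v\colon Z\to\R^n\setminus\{0\}$ be a continuous
map whose range spans $\R^n$. We suppose that, for each $z\in Z$ and almost
every $\xi$,
\begin{equation}\label{eq:action}
Av(z)=\alpha\,v(z'),
\end{equation}
where $\alpha=\alpha(\xi,z)>0$ and $z'=z'(\xi,z)\in Z$ are measurable. We
also suppose given polynomials $H_{m,m'}(\xi)$, for integers $m,m'\geq0$,
with coefficients in $\mathbb Q+\mathrm i\mathbb Q$ and with the following
properties.
\begin{enumerate}[label={\upshape B$_{\arabic*}$.},ref=B$_{\arabic*}$]
\item\label{B1} $H_{0,0}=1$, and the other $H_{m,m'}$ vanish at the origin.
All are harmonic in each vector variable and bounded by $1$ on $\mathbb B$.
If $(m-m')(l-l')\geq0$, then $H_{m+l,m'+l'}=H_{m,m'}H_{l,l'}$.
\item\label{B2} For each $\abs\zeta=1$ there is a map of $\Omega$ preserving
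the uniform measure that leaves $\alpha$ unchanged, multiplies $z'$ by
$\zeta$, and multiplies $H_{m,m'}$ by $\zeta^{-dm}$.
\item\label{B3} There are real numbers $\kappa(m,m')$, bounded in absolute
value by $\kappa:=\kappa(0,0)$, such that
\[
E_0\bigl[H_{m,m'}\,\alpha^p\,(z')^{dm}\bigr]=\kappa(m,m')\,z^{dm'}
\qquad(z\in Z).
\]
\item\label{B4} If $p=0$, then $\sup_zE_0[(\log\alpha)^2]<\infty$ and there
are real numbers $\theta(m')$ with
$E_0[H_{0,m'}\log\alpha]=\theta(m')z^{dm'}$.
\end{enumerate}

Fix a rational $\epsilon\in(0,1/4]$ and an eventually constant sequence
$\sigma_0,\sigma_1,\dotsc$ in $\{-1,0,1\}$. Define
\begin{equation}\label{eq:w}
w_N=1+\epsilon\re\Bigl(\sigma_0H_{0,N}
+\sum_{m=1}^\infty\sigma_m2^{-m}H_{m,g(m)}\Bigr).
\end{equation}
The series contains the program, and the single term $H_{0,N}=H_{0,1}^N$
contains the input.

\begin{lemma}\label{lem:admissible}
The function $w_N$ is an admissible density computable from $N$, and
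$\abs{w_N-1}\leq2\epsilon$ on $\mathbb B$.
\end{lemma}

\begin{proof}
The bound and the equality $w_N(0)=1$ follow from \ref{B1}. Split the series
into the classes $m=Pt+i$. By \eqref{eq:g}, $(m-g(m))(P-u_i)\geq0$ for all
large $t$. Hence, apart from finitely many terms, each class is a geometric
series with ratio $2^{-P}H_{P,u_i}$, whose modulus is at most $1/2$ on
$\mathbb B$. The real part of its sum is a rational function with rational
coefficients and with denominator $\abs{1-2^{-P}H_{P,u_i}}^2$, which has no
zero on $\mathbb B$. It is harmonic in each variable because the series
converges uniformly. Since the series does not depend on $N$, we can compute
$w_N$ from $N$.
\end{proof}

Along the orbit of $N$ define
\[
c_0=\begin{cases}
\epsilon\sigma_0\kappa(0,N)&(p>0),\\
\epsilon\sigma_0\theta(N)&(p=0),
\end{cases}
\qquad
c_j=\frac{\epsilon\sigma_{m_j}}{2^{m_j+1}}\,\kappa(m_j,m_{j+1})
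\quad(1\leq j<T).
\]
Put $C=c_0c_1\dotsm c_{T-1}$ if $N$ halts, and $C=0$ otherwise. The next
proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Let $\mu$ be the law of $A$ when $\xi$ has density $w_N$. If $p>0$, then
$\operatorname{sign}(\rho_{p,\mu}^p-\kappa)=\operatorname{sign}C$. If $p=0$,
then $\lambda_\mu=\theta(0)+C$.
\end{proposition}

\begin{proof}
Write $E$ for the expectation under $w_N$, and let $f_j(z)=\re z^{dm_j}$.
Thus $\abs{f_j}\leq1$, and $f_T=1$ if $N$ halts. Let $l\geq0$. By \ref{B2},
the mean $E_0[H_{m,m'}\alpha^p(z')^{dl}]$ vanishes unless $m=l$. With
$\overline{H_{m,m'}}$ in place of $H_{m,m'}$ it vanishes unless $m=l=0$.
Similarly $E_0[H_{m,m'}\log\alpha]=0$ for $m\geq1$ when $p=0$. Inserting
\eqref{eq:w} and using \ref{B3} and \ref{B4}, we obtain
\begin{align}
E[\alpha^pf_j(z')]&=c_jf_{j+1}(z)&&(1\leq j<T),\label{eq:step}\\
E[\alpha^p]&=\kappa+c_0f_1(z)&&(p>0),\label{eq:start}\\
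E[\log\alpha]&=\theta(0)+c_0f_1(z)&&(p=0).\label{eq:startlog}
\end{align}

First let $p>0$, so that $\abs{c_j}\leq\kappa/4$ for all $j$. If $T=\infty$,
put $r=\kappa$. If $T<\infty$, then
$\abs{Cr^{1-T}}\leq3^{-T}\kappa<\kappa/4$ for all
$r\in[3\kappa/4,5\kappa/4]$. By the intermediate value theorem this interval
contains a solution of
\begin{equation}\label{eq:r}
r=\kappa+Cr^{1-T}.
\end{equation}
In both cases $r-\kappa$ has the sign of $C$. Define
\begin{equation}\label{eq:f}
f=1+\sum_{1\leq j<T}\frac{c_0\dotsm c_{j-1}}{r^j}\,f_j.
\end{equation}
The $j$th coefficient is at most $3^{-j}$ in absolute value, so
$1/2\leq f\leq3/2$. Equations \eqref{eq:step} and \eqref{eq:start}, together
with \eqref{eq:r} when $T<\infty$, give
\begin{equation}\label{eq:eigen}
E[\alpha^pf(z')]=rf(z).
\end{equation}
Iterating \eqref{eq:action}, write
$\Pi_kv(z)=\alpha_1\dotsm\alpha_kv(z_k)$ with $z_0=z$. By \eqref{eq:eigen}
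and independence, $E[(\alpha_1\dotsm\alpha_k)^pf(z_k)]=r^kf(z)$. Therefore
$r^{-k}E[\norm{\Pi_kv(z)}^p]$ stays between two positive constants. Since
the range of $v$ contains a basis, $\rho_{p,\mu}^p=r$.

Next let $p=0$. Then $\kappa=1$ and $\abs{c_j}\leq1/4$ for $j\geq1$, so
$\phi=\sum_{1\leq j<T}c_0\dotsm c_{j-1}f_j$ is bounded. Equation
\eqref{eq:step} gives $E[\phi(z')]=\phi(z)-c_0f_1(z)+C$. In view of
\eqref{eq:startlog}, the variables
\[
\log\alpha_k+\phi(z_k)-\phi(z_{k-1})-\theta(0)-C
\]
are martingale differences. Their variances are bounded by \ref{B4}. The
strong law for martingales shows that $k^{-1}\log\norm{\Pi_kv(z)}$ converges
almost surely to $\theta(0)+C$ for each $z$. Applying this to a basis
completes the proof.
\end{proof}

To move the threshold to $1$ without leaving the rational data, we multiply
$A$ by an independent positive scalar $\tau$. This multiplies
$\rho_{p,\mu}^p$ by $E[\tau^p]$ and adds $E[\log\tau]$ to $\lambda_\mu$.

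\begin{lemma}\label{lem:gain}
If $p>0$ and $\kappa>0$ are rational, there is a positive elementary scalar
$\tau$ with $E[\tau^p]=1/\kappa$. There is also one with $E[\log\tau]=3/4$.
\end{lemma}

\begin{proof}
Choose positive rationals $t_1,t_2$ whose $p$th powers are rational and
satisfy $t_1^p<1/\kappa<t_2^p$. A suitable rational mixture of $t_1$ and
$t_2$ proves the first claim. For the second, let $U,U'$ be the squared
norms of independent uniform points of the unit ball of $\R^4$. Then
$E[\log(1+U)]=\int_0^12t\log(1+t)\,dt=1/2$. Take $\tau=(1+U)(1+\chi U')$,
where $\chi$ is an independent fair $\{0,1\}$-valued variable.
\end{proof}

\subsection{Proof for Planar Systems}\label{sec:planar}

Identify $\R^2$ with $\mathbb C$. A matrix $A=(A_{ij})$ acts by
$z\mapsto az+b\bar z$, where
\[
a=\frac{A_{11}+A_{22}+\mathrm i(A_{21}-A_{12})}2,\qquad
b=\frac{A_{11}-A_{22}+\mathrm i(A_{21}+A_{12})}2.
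\]
Since $\norm A_F^2=2(\abs a^2+\abs b^2)$, the uniform distribution on
$\mathcal B$ corresponds to the uniform distribution on a ball in
$\mathbb C^2$. We view it as the image of the uniform measure on
$\Omega=S^5$. For even integers $K,L\geq0$ put
\[
h_{K,L}=\begin{cases}
\bar a^{(K+L)/2}\,\bar b^{(K-L)/2}&(K\geq L),\\
\bar a^{(K+L)/2}\,b^{(L-K)/2}&(K\leq L),
\end{cases}
\]
and
\[
I_p(K,L)=E_0\Bigl[h_{K,L}\,\abs{a+b}^p
\Bigl(\frac{a+b}{\abs{a+b}}\Bigr)^{K}\Bigr].
\]
The following computation is where even exponents differ from all others.

\begin{lemma}\label{lem:integral}
Let $p\geq0$. If $K\geq L$, then $I_p(K,L)>0$. If $L=K+2j$ with $j\geq1$,
then
\begin{equation}\label{eq:product}
I_p(K,L)=\omega_{K,L}(p)\prod_{l=0}^{j-1}\Bigl(\frac{p-K}2-l\Bigr),
\end{equation}
where $\omega_{K,L}$ is positive and continuous on $[0,\infty)$.
\end{lemma}

\begin{proof}
The integrand is positively homogeneous in $(a,b)$. Replacing the uniform
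distribution by a rotation invariant Gaussian one therefore changes the mean
only by a positive factor that is continuous in $p$. So let $a=(s+t)/2$ and
$b=(s-t)/2$, where $s,t$ are independent standard complex Gaussian
variables. Then $E[\abs s^q]=\Gamma(1+q/2)$, while $E[\bar t^{\,l}t^{l'}]$
equals $l!$ for $l=l'$ and vanishes otherwise.

If $K\geq L$, the mean of $h_{K,L}$ given $s$ is $(\bar s/2)^K$. The
Gaussian integral is then $2^{-K}E[\abs s^{p+K}]>0$.

If $L=K+2j$, then $h_{K,L}=2^{-L}(\bar s+\bar t)^{K+j}(s-t)^j$. Its mean
given $s$ is
\[
2^{-L}\,\bar s^K\sum_{l=0}^j(-1)^l\binom{K+j}l\binom jl\,l!\,
\abs s^{2(j-l)}.
\]
Put $c=1+(p+K)/2$ and $(x)_l=x(x+1)\dotsm(x+l-1)$. By the Chu--Vandermonde
identity, the Gaussian integral equals
\[
2^{-L}\Gamma(c)\sum_{l=0}^j\binom jl(-K-j)_l\,(c)_{j-l}
=2^{-L}\Gamma(c)\,(c-K-j)_j.
\]
The last factor is the product in \eqref{eq:product}.
\end{proof}

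\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $d>p$ be a multiple of $4$. Take for $Z$ the unit circle, and put
$v(z)=z$, $\alpha=\abs{az+b\bar z}$, $z'=(az+b\bar z)/\alpha$ and
$H_{m,m'}=h_{dm,dm'}$.

The Laplacian is a multiple of
$\partial_a\partial_{\bar a}+\partial_b\partial_{\bar b}$, so each $h_{K,L}$
is harmonic, and \ref{B1} follows. The map $(a,b)\mapsto(\zeta a,\zeta b)$
gives \ref{B2}. The substitution $(a,b)\mapsto(a\bar z,bz)$ preserves the
uniform measure, turns $az+b\bar z$ into $a+b$, and multiplies $h_{K,L}$ by
$z^L$. Hence \ref{B3} holds with $\kappa(m,m')=I_p(dm,dm')$, the required
bound being a consequence of $\abs{h_{K,L}}\leq1$. For $p>0$ we have
$\kappa=(\rho_p^*)^p$ by \eqref{eq:star}.

The same substitution gives \ref{B4} with
$\theta(m')=E_0[h_{0,dm'}\log\abs{a+b}]$, and $\theta(0)=-3/4$. For
$m'\geq1$ we have $I_0(0,dm')=0$. Dominated convergence and
\eqref{eq:product} then yield
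\[
\theta(m')=\lim_{q\downarrow0}\frac{I_q(0,dm')}q
=\frac{\omega_{0,dm'}(0)}2\prod_{l=1}^{dm'/2-1}(-l)<0.
\]

It remains to find the sign of $C$. For $m\geq1$ we claim that
$\kappa(m,m')>0$. If $m\geq m'$, this is the first part of
Lemma~\ref{lem:integral}. If $m<m'$, the product in \eqref{eq:product} has
an even number of factors, and all are negative because $dm>p$. Next, if
$p>0$, then $\kappa(0,N)$ is a positive multiple of
$\prod_{l=0}^{dN/2-1}(p/2-l)$. As $p/2$ is not an integer, this is nonzero
with sign $(-1)^{\lfloor p/2\rfloor+1}$. For $p=0$ the same expression gives
the sign of $\theta(N)$.

Choose $\sigma_0=\sigma(-1)^{\lfloor p/2\rfloor+1}$ and $\sigma_m=1$ for
$m\geq1$. Then $C$ has sign $\sigma$ whenever $N$ halts, and the theorem
follows from Lemma~\ref{lem:admissible} and Proposition~\ref{prop:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first statement]
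Positive even $p$ are covered by Corollary~\ref{cor:decidable}. For any
other rational $p\geq0$, multiply the matrix of Theorem~\ref{thm:planar} by
the scalar of Lemma~\ref{lem:gain}. The resulting distribution is elementary
and absolutely continuous. Its $p$-radius equals $1$ if $N$ does not halt.
If $N$ halts, the $p$-radius is less than $1$ for $\sigma=-1$ and greater
than $1$ for $\sigma=1$. By Lemma~\ref{lem:machine}, neither
$\rho_{p,\mu}<1$ nor $\rho_{p,\mu}\leq1$ is decidable.
\end{proof}

\subsection{Proof for Positive Systems}

The matrix $e_1e_1^\top$ and the $n\times n$ matrix with all entries $1/n$
are rational idempotents of rank one, so they are similar over $\mathbb Q$.
One fixed rational similarity therefore makes all matrices near
$e_1e_1^\top$ positive. It suffices to construct distributions supported
arbitrarily close to $e_1e_1^\top$, and then to rescale them.

\begin{proof}[Proof of Theorem~\ref{thm:main}, second statement]
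Positive matrices preserve the nonnegative orthant, so positive integers $p$
are covered by Corollary~\ref{cor:decidable}.

Let $p=p_1/p_2>0$ be a noninteger, with $p_1,p_2$ positive integers, and let
$d>p$ be even. On $\Omega=S^2\times S^1$, let $x=\xi_1+\mathrm i\xi_2$ be
formed from two coordinates of the first factor, and let $y\in\mathbb C$ be
the point of the second. For small rationals $\delta,\delta'>0$ put
$\eta=\delta\delta'$ and
\[
v(z)=(1,\ \delta\re z,\ \delta\im z)^\top,\qquad
A=v(y)\,(1,\ \delta'\re x,\ \delta'\im x).
\]
On the unit circle $Z$, equation \eqref{eq:action} holds with
$\alpha=1+\eta\re(x\bar z)$ and $z'=y$. Let $H_{m,m'}=\bar y^{dm}x^{dm'}$.
Property \ref{B1} is clear, and $y\mapsto\zeta y$ gives \ref{B2}. The
substitution $x\mapsto xz$ gives \ref{B3} with
\[
\kappa(m,m')=E_0\bigl[x^{dm'}(1+\eta\re x)^p\bigr]
=\sum_{k\geq0}\binom pk\eta^kE_0\bigl[x^{dm'}(\re x)^k\bigr].
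\]
By rotation invariance, the last mean is positive if $k\geq dm'$ is even and
vanishes otherwise. For even $k>p$ the coefficient $\binom pk$ is nonzero
with sign $(-1)^{\lceil p\rceil}$. Hence $\kappa(m,m')$ has this sign for
$m'\geq1$, and is positive for $m'=0$. Choose
$\sigma_m=(-1)^{\lceil p\rceil}$ for $m\geq1$. If $N$ halts, then
$c_1,\dotsc,c_{T-2}$ are positive and $c_0c_{T-1}$ has sign $\sigma_0$, so
$C$ has sign $\sigma_0$.

Since $\re x$ is uniform on $[-1,1]$,
\[
\kappa=\frac{(1+\eta)^{p+1}-(1-\eta)^{p+1}}{2\eta(p+1)}.
\]
Fix a small $\delta$. Take a rational $t>1$ so close to $1$ that
$\eta=(t^{p_2}-1)/(t^{p_2}+1)$ is at most $\delta^2$, and set
$\delta'=\eta/\delta$. Then $1+\eta=t^{p_2}(1-\eta)$, so the threshold
$(1-\eta)^{-p}\kappa$ belonging to $A/(1-\eta)$ is rational. Apply
Lemma~\ref{lem:gain} and the similarity above. By
Proposition~\ref{prop:core} we obtain an elementary distribution $\mu$ on
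positive $3\times3$ matrices for which $\rho_{p,\mu}-1$ has sign $\sigma_0$
if $N$ halts and is zero otherwise. Taking $\sigma_0=\mp1$ proves both
undecidability claims.

Now let $p=0$ and $d=1$. Let $(x,y)\in\Omega=S^1\times S^1$, regarded as a
pair of complex numbers. For a small rational $\delta\in(0,1/2]$ put
\[
G=\begin{bmatrix}1&-\delta\bar x\\ \delta y&0\end{bmatrix}.
\]
Let $A$ be the map $X\mapsto GXG^*$ on Hermitian $2\times2$ matrices, in the
real coordinates $X_{11},X_{22},\re X_{21},\im X_{21}$. It is invertible and
tends uniformly to $e_1e_1^\top$ as $\delta\to0$. Let $Z$ be the closed unit
disc and let $v(z)$ be the Hermitian matrix $(1,z)^\top(1,\bar z)$. Then
\eqref{eq:action} holds with
\[
\alpha=\abs{1-\delta\bar xz}^2,\qquad
z'=\frac{\delta y}{1-\delta\bar xz}\in Z.
\]
Take $H_{m,m'}=\bar y^mx^{m'}$. Properties \ref{B1} and \ref{B2} hold as
before. Expanding $(z')^m$ and $\log\alpha$ in power series gives \ref{B3}
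and \ref{B4}, with $\kappa=1$, $\theta(0)=0$ and
\begin{gather*}
\kappa(m,m')=\binom{m+m'-1}{m'}\delta^{m+m'}\in(0,1]\qquad(m\geq1),\\
\kappa(0,m')=0,\qquad\theta(m')=-\delta^{m'}/m'\qquad(m'\geq1).
\end{gather*}
Choose $\sigma_m=1$ for $m\geq1$. By Proposition~\ref{prop:core}, the
Lyapunov exponent has sign $-\sigma_0$ if $N$ halts and is zero otherwise.
The similarity makes the matrices positive, which completes the proof.
\end{proof}

\subsection{Proof for Finite Sets}

Here we use the following undecidable problem \cite{Manna,HHH}: given
integer $3\times3$ matrices $M_1,\dotsc,M_r$, is there a nonempty product of
them whose upper right entry is zero? We restart products by means of
rank-one matrices, a device used for the joint spectral radius in \cite{BT}.
The additional step is to make a zero entry \emph{decrease} a sum of $p$th
powers whose value is otherwise known.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
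Since $\norm{B^{\otimes p_2}}^{p}=\norm B^{p_1}$, it is enough to treat an
odd integer $p$ in dimension $11$. For a nonempty word $u$ over
$\{1,\dotsc,r\}$, let $y_u$ be the upper right entry of the corresponding
product, and put $x_u=2y_u^2-2$. Choose an integer $\beta\geq2$ with
$\beta\geq2\max_i\norm{M_i}^2$. If $y_u\neq0$, then
$0\leq x_u<\beta^{\abs u}$. If $y_u=0$, then $x_u=-2$.

Let $F$ be the polynomial with $F(0)=0$ and $F(t)-F(t-1)=t^p$. As $p$ is
odd, $F(-2)=1$. Hence for a word $u$ of length $k$,
\begin{equation}\label{eq:faulhaber}
\sum_{j=0}^{\beta^k-1}\abs{x_u-j}^p=F(x_u)+F(\beta^k-1-x_u)-
\begin{cases}2&(y_u=0),\\0&(y_u\neq0).\end{cases}
\end{equation}
For a small rational $q>0$ define
\begin{align*}
W&=\sum_{k\geq1}q^{k-1}\sum_{\abs u=k}\ \sum_{j=0}^{\beta^k-1}\abs{x_u-j}^p,\\
W_0&=\sum_{k\geq1}q^{k-1}\sum_{\abs u=k}
\bigl(F(x_u)+F(\beta^k-1-x_u)\bigr).
\end{align*}
The sum $\sum_{\abs u=k}y_u^l$ is an entry of $(\sum_iM_i^{\otimes l})^k$.
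Thus $W_0$ is a rational combination of entries of finitely many matrix
geometric series. For $q$ below a computable bound these converge, and $W_0$
is a computable rational number. By \eqref{eq:faulhaber} we have
$0<W\leq W_0$, and $W<W_0$ exactly when some $y_u$ vanishes.

For $1\leq i\leq r$ and digits $0\leq l<\beta$ define
\[
B_{i,l}=M_i^{\otimes2}\oplus\begin{bmatrix}\beta&l\\0&1\end{bmatrix},\qquad
s=e_3^{\otimes2}\oplus\begin{bmatrix}0\\1\end{bmatrix},\qquad
c=2e_1^{\otimes2}\oplus\begin{bmatrix}-1\\-2\end{bmatrix}.
\]
Let $B$ be a product of $k\geq1$ of the matrices $B_{i,l}$. Its first
indices form a word $u$, its digits represent an integer $0\leq j<\beta^k$,
and $c^\top Bs=x_u-j$. Each pair $(u,j)$ arises from exactly one index
sequence.

We take $q$ so small that also $r\beta q\leq1/2$ and
$q\sum_{i,l}\norm{B_{i,l}}^p<1$. Then we take an integer $t\geq1$ such that
$q'=1/(t^pW_0)$ satisfies $r\beta q'\leq1/2$. Let $\mu$ give weight $q$ to
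each $B_{i,l}$, weight $q'$ to each restart matrix $t\,sc^\top B_{i,l}$, and
the remaining weight to the zero matrix.

By submultiplicativity, $\rho_{p,\mu}<1$ if and only if
$\sum_kE[\norm{\Pi_k}^p]$ is finite. Group the terms of this sum by the
number $h$ of restarts. The terms with $h=0$ have a finite sum. For
$h\geq1$, a product with no zero factor consists of a column vector, $h-1$
scalars of the form $t(x_u-j)$, and a row vector. These terms therefore sum
to
\[
D\,(q't^pW)^{h-1}=D\,(W/W_0)^{h-1},
\]
where $D\in(0,\infty)$ collects the two outer factors and does not depend on
$h$. Hence $\rho_{p,\mu}<1$ if and only if $W<W_0$, which is undecidable.
The last assertion now follows from Corollary~\ref{cor:decidable}.
\end{proof}

\section{Complexity of Stochastic Lyapunov Functions}\label{sec:lyap}

For positive integers $p$, Ogura and Martin \cite{OM2014} showed that every
$p$th mean stable system has a stochastic Lyapunov function. Under \ref{A1}
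they obtained one that is a polynomial of degree $p$. We now show that, for
the other exponents $p>0$, there is no comparable bound on complexity even
in the plane.

\begin{definition}
Let $p>0$. A measurable function $V\colon\R^n\to\R$ is a \emph{homogeneous
stochastic Lyapunov function of degree $p$} for $\Sigma_\mu$ if
$V(tx)=t^pV(x)$ for $t\geq0$, $V$ lies between two positive constants on the
unit sphere, and there is $\gamma\in[0,1)$ such that
$E[V(Ax)]\leq\gamma^pV(x)$ for all $x$.
\end{definition}

Iterating the last inequality shows that the existence of $V$ implies
$\rho_{p,\mu}\leq\gamma$. For $n=2$ we write $\widehat V(K)$ for the $K$th
Fourier coefficient of $V$ on the unit circle.

\begin{theorem}\label{thm:lyap}
Let $p>0$ not be an even integer. Let $d$ and $w_N$ be as in
Section~\ref{sec:planar} with $\sigma=-1$, and let $\mu_N$ be the law of
$A/\rho_p^*$ when $A$ has density $w_N$. Assume that $N$ halts, so that
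$\Sigma_{\mu_N}$ is $p$th mean stable.
\begin{enumerate}
\item Every homogeneous stochastic Lyapunov function $V$ of degree $p$ for
$\Sigma_{\mu_N}$ satisfies $\widehat V(dm_j)\neq0$ for all $1\leq j<T$.
\item There is such a function that is a trigonometric polynomial on the
unit circle. The least possible order of this polynomial is
$d\max_{j<T}m_j$, which is not bounded by any computable function of $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\widehat V(dm_j)=0$. Since $V$ is real,
$\widehat V(-dm_j)=0$ too. Averaging over the maps in \ref{B2} shows that
$E_0[H_{m_j,m_{j+1}}V(Az)]=0$ for all $z$. Hence $E[V(Az)]$ does not change
when we set $\sigma_{m_j}=0$ in \eqref{eq:w}, and $V$ is a stochastic
Lyapunov function for the modified system. But that system has $C=0$, so its
$p$-radius is $1$ by Proposition~\ref{prop:core}. This contradiction proves
the first statement and the lower bound in the second.

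Let $f$ be given by \eqref{eq:f}. By \eqref{eq:eigen}, the function
$V(x)=\norm x^pf(x/\norm x)$ is a homogeneous stochastic Lyapunov function
with $\gamma^p=r/\kappa<1$. Its order on the circle is $d\max_{j<T}m_j$.
Finally, the positive integers $m_1,\dotsc,m_{T-1}$ are distinct, so this
order is at least $T-1$. A computable bound on it would bound the halting
time, contrary to Lemma~\ref{lem:machine}.
\end{proof}

That stable switched systems may need arbitrarily complicated common
Lyapunov functions was shown in \cite{AJ}. Theorem~\ref{thm:lyap} is a
stochastic counterpart in which the complexity is determined exactly: each
configuration visited by the machine must occur as a frequency of the
Lyapunov function.

\section{Conclusion and Discussion}

We classified the rational exponents $p\geq0$ for which $p$th mean stability
of elementary distributions is decidable, both for general and for positive
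matrices. In each case they are the exponents covered by the Kronecker
formula \eqref{eq:kron}. For general matrices all other exponents lead to
undecidability in dimension two, and for those with $p>0$ the order of
trigonometric stochastic Lyapunov functions has no computable bound.

These results concern exact decisions. The non-halting instances lie on the
stability boundary, and the halting ones lie exponentially close to it in
terms of the length of the computation. There is thus no conflict with
approximation results such as \cite{Morris}.

Some cases are not settled here. For irrational $p$, Theorem~\ref{thm:planar}
uses the threshold $\rho_p^*$, which we have not absorbed into rational
data. We do not know whether the second statement of Theorem~\ref{thm:main}
holds for $2\times2$ matrices. Finally, the simulation relies on an exact
circular symmetry, which finite distributions lack. It would be interesting
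to know whether stability of finite distributions is undecidable for
exponents such as $p=2/3$, or for positive matrices and noninteger $p$.

\end{document}
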